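# Scaling Laws for Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling laws describe how the error of a well-tuned optimizer depends on the amount of data, the batch size, and the number of steps. They have been derived for stochastic gradient descent in solvable models, but not, to our knowledge, for minimax optimizers. We determine their exact exponents for streaming bilinear games with power-law spectra. Stochastic Extragradient (SEG) and Stochastic Hamiltonian Gradient Descent (SHGD), optimized over **all** deterministic stepsize schedules, obey the same law with five phases. Small batches waste data, a batch size equal to the square root of the sample size always gives the best exponent, and below an explicit smoothness threshold no tuning reaches the statistical rate. Averaging constant-stepsize SEG does not always repair this. We then introduce a multi-timescale version of descent-ascent that uses one gradient per step. At every batch size, its exponent matches a statistical lower bound for all estimators or an iteration lower bound for all fixed-coefficient methods.

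## 1 INTRODUCTION

Many learning and estimation tasks are posed as games of the form

$$\min_x\max_y\ \big[f(x,y):=\mathbb E f_\gamma(x,y)\big]. \tag{1}$$

Write $z=(x,y)$, and let $F_\gamma=(\nabla_xf_\gamma,-\nabla_yf_\gamma)$ be the vector field averaged over a mini-batch $\gamma$ of $B$ fresh samples. Stochastic Gradient Descent-Ascent (SGDA),

$$z_{k+1}=z_k-\eta_kF_{\gamma_k}(z_k), \tag{2}$$

already fails on bilinear games. Two standard remedies are SEG (Korpelevich, 1976; Hsieh et al., 2020),

$$z_{k+1}=z_k-\eta_kF_{\gamma_k^1}\big(z_k-\rho_kF_{\gamma_k^2}(z_k)\big), \tag{3}$$

and SHGD (Balduzzi et al., 2018; Loizou et al., 2020),

$$z_{k+1}=z_k-\eta_k\nabla\mathcal H_{\gamma_k^1,\gamma_k^2}(z_k),\qquad \mathcal H_{\gamma^1,\gamma^2}:=\tfrac12F_{\gamma^1}^\top F_{\gamma^2}. \tag{4}$$

All mini-batches are independent.

Compagnoni et al. (2024) modeled these methods with stochastic differential equations (SDEs). They found that the hyperparameters trade speed against accuracy, and that the better method depends on the curvature. They left scaling laws and the design of new optimizers to future work.

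A high-dimensional game contains many curvatures at once, and one schedule must serve them all. We therefore ask two questions. Given $K$ steps at batch size $B$, what is the smallest error that SEG and SHGD can reach? Can another optimizer do better? We answer both for the minimax counterpart of the power-law regression model that underlies the theory of scaling laws. Throughout, $n:=BK$, so that SEG and SHGD consume $2n$ samples.

**Contributions.**

- We determine the scaling law of the last iterate of SEG and SHGD (Theorem 4.1).
  1. The lower bound covers arbitrary real schedules, including negative and very long steps.
  2. A recursive schedule matches it up to a factor $n^\delta$, for any $\delta>0$.
  3. The variance is the statistical variance multiplied by two penalties, one for small batches and one for few steps.
- We prove that averaged constant-stepsize SEG also misses the best exponent on rough targets, whatever the batch size (Proposition 4.3).
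- We identify the optimal law (Theorem 5.1) and attain it with a new optimizer, Multi-timescale SGDA (Theorem 5.2).

## 2 RELATED WORKS

**Stochastic Minimax Optimizers.** Rates on stochastic bilinear or affine problems are known for SHGD (Loizou et al., 2020), for SEG with two stepsizes (Hsieh et al., 2020), and for restarted averaging (Li et al., 2022). Central limit theorems for SEG appear in arXiv:2612.18494. These results concern a fixed finite-dimensional game, and the rates degenerate with its smallest nonzero singular value. Worst-case monotone theory (Juditsky et al., 2011; Chen and Luo, 2024) avoids this dependence, but it controls the gap or the gradient norm under bounded variance. In our model the singular values accumulate at zero, the noise grows with the error, and we measure prediction risk. Yoon and Loizou (2026) compare independent and shared mini-batches.

**Scaling Laws.** For least squares, see Dieuleveut and Bach (2016), Bordelon et al. (2024), Lin et al. (2024) and Paquette et al. (2024), and see Jain et al. (2018) for mini-batching. We borrow their use of second-moment recursions. Our game is also the minimax form of instrumental-variable regression (Dikkala et al., 2020). Its statistical rate is classical (Hall and Horowitz, 2005; Chen and Reiss, 2011), and we rederive it only to cover our exact model.

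**Schedules and Long Memory.** Our schedule builds on geometric stepsize decay (Ge et al., 2019) and on recursive orderings of long steps (Lebedev and Finogenov, 1971; Agarwal et al., 2021). The new difficulty is that every transient spike feeds back into the noise. Polynomial lower bounds go back to Nemirovsky (1992); Shugart and Altschuler (2025) give sharp ones for deterministic games. Our optimizer uses the stability of fractional dynamics (Lubich, 1986; Matignon, 1996). For minimization, Yarotsky (2025) exploits power-law memory, and Lucas et al. (2019) combine buffers with different decay rates.

## 3 RESULTS & INSIGHTS: THE RISK DYNAMICS

This section defines the model and gives the recursion that drives the analysis of SEG and SHGD. Complete proofs of all statements are in the appendix.

Fix a spectral decay $\alpha>1$, an ill-posedness $\beta\ge0$, and a smoothness $s>0$. Set

$$\theta:=\alpha+\beta,\qquad q:=2\beta+1,\qquad p:=2s+q .$$

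The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $(\alpha,\beta,s)$, and on $\delta$ where it appears. Coordinates are indexed by $j=1,2,\dots$

**Assumption 3.1 (Power-law game).** For one sample $(a,b,c,c')$, the payoff is

$$\big(\langle a,x\rangle-c\big)\big(\langle b,y\rangle-c'\big),\qquad c=\langle a,x^*\rangle+\xi,\quad c'=\langle b,y^*\rangle+\xi',$$

where $(a,b,\xi,\xi')$ is centered and jointly Gaussian, and:

1. $\mathbb E[aa^\top]=\mathbb E[bb^\top]=\operatorname{diag}(\mu_j)$ with $\mu_j=j^{-\alpha}$;
2. $\mathbb E[ab^\top]=\Lambda=\operatorname{diag}(\lambda_j)$ with $\frac12(2j)^{-\theta}\le|\lambda_j|\le\frac12j^{-\theta}$;
3. $\mathbb E[\xi b]=\mathbb E[\xi'a]=0$, and $\xi,\xi'$ have variance at most $2$;
4. $\sum_jj^{2s}\mu_j\big((x_j^*)^2+(y_j^*)^2\big)\le1$.

Inner products with $x^*$ and $y^*$ are mean-square limits. Up to a constant, $f=(x-x^*)^\top\Lambda(y-y^*)$. We call the game *clean* if $\xi,\xi'$ are standard Gaussians, independent of each other and of $(a,b)$.

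We identify $(x_j,y_j)$ with $z_j=x_j+iy_j\in\mathbb C$. The prediction risk is

$$R(z):=\mathbb E\langle a,x-x^*\rangle^2+\mathbb E\langle b,y-y^*\rangle^2=\sum_j\mu_j|z_j-z_j^*|^2 .$$

All methods start at $z_0=0$, where $R\le1$.

**Definition 3.2 (Optimally tuned risk).** For each of the three optimizers,

$$E(B,K):=\inf_{\text{schedules}}\ \sup_{\text{games}}\ \mathbb E\,R(z_K).$$

The supremum is over Assumption 3.1. The infimum is over all deterministic real sequences $(\eta_k)$, or $(\eta_k,\rho_k)$ for SEG. These may depend on $(\alpha,\beta,s,B,K)$.

To treat the methods together, let $(\bar\eta_k,h_k):=(\eta_k,\eta_k\rho_k)$ for SEG and $(\bar\eta_k,h_k):=(0,\eta_k)$ for SHGD. SGDA is SEG with $h_k=0$. Define

$$u_j:=\lambda_j^2,\qquad r_{k,j}:=\mu_j\mathbb E|z_{k,j}-z_j^*|^2,\qquad R_k:=\sum_{j\ge1}r_{k,j}.$$

We represent the label noise by an extra coordinate with $u_0:=0$ and $r_{k,0}:=1$.

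**Lemma 3.3 (Risk dynamics).** For $j\ge1$,

$$r_{k+1,j}=\big[(1-h_ku_j)^2+\bar\eta_k^2u_j\big]r_{k,j}+\mu_j^2V_{k,j}, \tag{5}$$

where, for a constant $C_0$,

$$0\le V_{k,j}\le C_0\sum_{l\ge0}\Big[\frac{\bar\eta_k^2}{B}+h_k^2\Big(\frac{u_j+u_l}{B}+\frac1{B^2}\Big)\Big]r_{k,l}. \tag{6}$$

On clean games,

$$V_{k,j}\ge\frac{h_k^2}{2}\Big(\frac{u_j}{B}+\frac1{B^2}\Big), \tag{7}$$

and for SEG also $V_{k,j}\ge(\eta_k^2/B+h_k^2/B^2)(2+R_k)$.

> **Insights.**
> 1. Only $h_k$ contracts. In particular, $E(B,K)=1$ for SGDA.
> 2. The term $h_k^2/B^2$ is the noise of one batch multiplied by the Jacobian noise of the other. It is absent from additive-noise models.
> 3. This term carries no factor $u_j$. It therefore accumulates in the weakly coupled coordinates, where almost nothing damps it.

## 4 THE SCALING LAW OF SEG AND SHGD

### 4.1 Last Iterate

Define

$$\mathcal E(B,K):=\min_{1\le H\le K^2}\left\{J^{-2s}+\frac{J^{q}}{n}\Big(1+\frac HB\Big)\Big(1+\frac HK\Big)\right\},\qquad J:=H^{1/(2\theta)}. \tag{8}$$

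Here $H$ plays the role of $\sum_kh_k$, and $J$ is the number of coordinates that are learned.

**Theorem 4.1 (Scaling law).** For both SEG and SHGD, every $\delta>0$, and all $B,K$ with $n\ge2$,

$$\frac{\mathcal E(B,K)}{\log^2n}\ \lesssim\ E(B,K)\ \lesssim\ n^\delta\,\mathcal E(B,K).$$

*Proof idea.* Coordinates beyond $J$ keep their bias and collect noise in proportion to $\sum_kh_k^2$. A logarithmic integral shows that a stable schedule with $H\gg K$ must concentrate its mass on few steps, which costs the factor $H/K$ (Appendix C). For the upper bound, we surround every long step with recursively built damping blocks, and then decrease the scale of the blocks geometrically (Appendix D).

**Corollary 4.2 (Five phases).** Up to constants, $\mathcal E(B,K)$ is the largest of the following terms.

| Phase | Bottleneck | Risk |
|---|---|---|
| I | data | $n^{-2s/p}$ |
| II | small batches | $(nB)^{-2s/(p+2\theta)}$ |
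| III | both penalties | $n^{-4s/(p+4\theta)}$ |
| IV | noise of long steps | $(nK)^{-2s/(p+2\theta)}$ |
| V | number of steps | $K^{-2s/\theta}$ |

At fixed $n$, the choice $B\asymp\sqrt n$ minimizes $\mathcal E$ up to constants, and gives

$$\mathcal E\asymp n^{-2s/p}+n^{-4s/(p+4\theta)}.$$

*Proof.* Expanding the product in (8) gives four increasing powers of $J$. They cross $J^{-2s}$ at

$$n^{1/p},\qquad (nB)^{1/(p+2\theta)},\qquad n^{2/(p+4\theta)},\qquad (nK)^{1/(p+2\theta)},$$

and the constraint reads $J\le K^{1/\theta}$. Up to constants, the minimum is attained at the smallest of these five values.

The first and third values do not depend on $B$. At $B=K$, the second and fourth have exponent $3/(2p+4\theta)$, which lies between $1/p$ and $2/(p+4\theta)$. The fifth has exponent $1/(2\theta)>2/(p+4\theta)$. ∎

> **SEG vs SHGD: Insights.**
> 1. Once tuned, the two methods have identical exponents. Negative $\rho_k$ cannot improve them.
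> 2. In Phase II the risk depends on $B^2K$. Doubling the batch divides the required number of steps by **four**, so the linear batch-scaling rule fails.
> 3. The batch size $\sqrt n$ gives the best exponent for **every** $(\alpha,\beta,s)$.
> 4. The statistical exponent $2s/p$ is attainable if and only if $s\ge2\alpha+\beta-\frac12$.

### 4.2 Averaged Iterate

Averaging cancels rotations, so it can learn coordinates that do not contract. However, the iterates keep oscillating, and their error feeds the noise. Let

$$\varsigma:=\frac{8\theta-q}{2\theta(4\theta+q)} .$$

Since $q<2\theta$, we have $\varsigma<\min\{1/q,1/\theta\}$.

**Proposition 4.3.** For every batch size and all constant $\eta,\rho\in\mathbb R$, the average $\bar z=\frac1K\sum_{k=1}^Kz_k$ of SEG satisfies

$$\sup_{\text{games}}\mathbb E R(\bar z)\ge n^{-2s\varsigma-o(1)},$$

uniformly in $B,\eta,\rho$.

For $s<(1/\varsigma-q)/2$, this is polynomially worse than the risk that the next section achieves with $B=1$.

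## 5 THE OPTIMAL SCALING LAW

### 5.1 Lower Bounds

A *fixed-coefficient method* makes a sequence of calls. Each call returns $F_\gamma(w)$ or the Jacobian-vector product $\nabla F_\gamma\,w$, on a mini-batch independent of the query $w$. For each player, the queries and the output are linear combinations of that player's earlier answers, with deterministic coefficients. This covers SEG, SHGD, optimism, alternation, momentum, anchoring, restarts, and averaging.

**Theorem 5.1.** Under Assumption 3.1:

1. Every estimator based on $2n$ samples has worst-case risk $\gtrsim n^{-2s/p}$.
2. Every fixed-coefficient method with at most $4K$ calls has worst-case risk $\gtrsim K^{-2s/\theta}$.

Both parts follow from standard arguments (Appendix B). They show that Phases I and V cannot be avoided in this class. We now remove the other three.

### 5.2 Multi-timescale SGDA

One *stage* of Multi-timescale SGDA (MSGDA) starts from a point $z_0$ and runs for $N$ steps. It keeps buffers $v^\ell$ for $\ell=0,\dots,\lceil\log_2N\rceil$, initialized at zero:

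$$z_k=z_0+\sum_\ell v_k^\ell,\qquad v^\ell_{k+1}=(1-2^{-\ell})\,v_k^\ell-\eta\,2^{-\delta\ell}F_{\gamma_k}(z_k). \tag{9}$$

The stage returns $\frac1{N+1}\sum_{k=0}^Nz_k$, and the next stage starts there. Each buffer performs SGDA with its own weight decay, and all buffers share one gradient.

Fix $0<\delta\le2s/(3p)$. We run $m:=\lceil s/\theta\rceil$ stages with

$$N=\lfloor K/m\rfloor,\qquad T=\min\{n^{\theta/p},Kn^{-3\delta}\},\qquad \eta=TN^{\delta-1}.$$

If $T<1$, or if $n$ is below a constant, we return $0$.

**Theorem 5.2 (MSGDA attains the optimal law).** Under Assumption 3.1, for all $B,K$ with $n\ge2$, the output $\hat z$ satisfies

$$\mathbb E R(\hat z)\ \lesssim\ n^{-2s/p}\log^2n+n^{6s\delta/\theta}K^{-2s/\theta}.$$

More generally, the bound holds for any $z^*$ as in Assumption 3.1 and any unbiased oracle such that

$$F(z)_j=M_j(z_j-z_j^*),\quad \operatorname{Re}M_j\ge0,\quad j^{-\theta}\lesssim|M_j|\le1,\quad \mathbb E|F_\gamma(z)_j-F(z)_j|^2\lesssim\frac{\mu_j(1+R(z))}B .$$

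The general form includes the diagonal Quadratic Games of Compagnoni et al. (2024), for which $M_j=A_{jj}-i\lambda_j$.

*Proof idea.* The buffers sum to a filter that approximates integration of order $1-\delta$. Its symbol stays in a sector that avoids the imaginary axis. Cauchy's formula and Parseval's identity then control the bias, the variance, and the feedback of the noise (Appendix E).

> **Example.** For $\alpha=2$, $\beta=0$, $s=\frac12$, the worst-case risks are as follows, up to factors $n^{o(1)}$.
>
> | Method | Risk |
> |---|---|
> | SEG or SHGD, best schedule, $B=1$ | $n^{-1/6}$ |
> | SEG or SHGD, best schedule and batch size | $n^{-1/5}$ |
> | Averaged constant-stepsize SEG | at least $n^{-5/12}$ |
> | MSGDA, $B=1$ | $n^{-1/2}$ |
> | Any estimator | at least $n^{-1/2}$ |

## 6 CONCLUSIONS

On power-law bilinear games, the trade-off between speed and accuracy of SEG and SHGD is captured by the single formula (8). It determines their best exponent at every batch size. Three of its five phases are caused by the optimizers and not by the problem, and a logarithmic number of memory buffers removes them.

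**Outlook.** It would be interesting to know whether a bounded number of buffers can attain the optimal law, and whether adaptive preconditioning changes the phases.

**Limitations.** Theorem 4.1 concerns a Gaussian model with commuting covariances, independent mini-batches of constant size, and schedules fixed in advance. It does not cover same-sample variants or nonlinear games. Our bounds identify exponents, not constants. The iteration lower bound does not apply to methods with data-dependent coefficients. We report no experiments.

# APPENDIX

## A PRELIMINARIES AND RISK DYNAMICS

For a complex random variable, $\operatorname{Var}X:=\mathbb E|X-\mathbb EX|^2$. We write $\|w\|_\mu^2:=\sum_j\mu_j|w_j|^2$. For $J\ge1$ and $H=J^{2\theta}$, splitting the sum at $J$ gives

$$\sum_{j\ge1}\frac{\mu_j^2}{1+Hu_j}\lesssim\frac1H\sum_{j\le J}j^{2\beta}+\sum_{j>J}j^{-2\alpha}\lesssim J^{1-2\alpha}=\frac{J^q}H. \tag{10}$$

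**Lemma A.1 (Test games).** For every $0<|t|\le1$, there are a game and a coordinate $j$ such that $\lambda_j=t/2$, $y^*=0$, and $\mu_j(x_j^*)^2\ge|t|^{2s/\theta}$.

*Proof.* Take $j=\lfloor|t|^{-1/\theta}\rfloor$, so that $(2j)^{-\theta}\le|t|\le j^{-\theta}$. Let $x^*$ be supported on $j$, with $\mu_j(x_j^*)^2=j^{-2s}$. ∎

**Lemma A.2.** If $P$ is a real polynomial of degree at most $D\ge1$ with $P(0)=1$, then $\sup_{|t|\le1}|t|^{s/\theta}|P(t)|\gtrsim D^{-s/\theta}$.

*Proof.* Let $|P|$ attain its maximum $A\ge1$ over $[-1,1]$ at $t_0$. If $|t_0|\ge1/2$, we are done. Otherwise we use Bernstein's inequality $|P'(t)|\le DA/\sqrt{1-t^2}$, which gives $|P'|\le2DA$ on $[-\frac34,\frac34]$. Move from $t_0$ away from the origin by $1/(4D)$. The new point has $|t|\ge1/(4D)$ and $|P(t)|\ge A/2$. ∎

**Proof of Lemma 3.3.** Let $M_\gamma:=\nabla F_\gamma$. For a single sample,

$$F_\gamma(z)=\big(a(\langle b,y-y^*\rangle-\xi'),\,-b(\langle a,x-x^*\rangle-\xi)\big),\qquad M_\gamma z=\big(a\langle b,y\rangle,-b\langle a,x\rangle\big).$$

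The operator $M_\gamma$ is skew-symmetric, and its mean multiplies coordinate $j$ by $-i\lambda_j$.

Centered jointly Gaussian variables satisfy $\operatorname{Var}(UU')=\operatorname{Var}U\operatorname{Var}U'+\operatorname{Cov}(U,U')^2$. Hence, for a batch of size $B$ and fixed $w,z$,

$$\frac{\mu_j\|w\|_\mu^2}B\le\operatorname{Var}(M_\gamma w)_j\le\frac{2\mu_j\|w\|_\mu^2}B,\qquad \operatorname{Var}F_\gamma(z)_j\le\frac{\mu_j(16+4R(z))}B. \tag{11}$$

On clean games we also have $\operatorname{Var}F_\gamma(z)_j\ge\mu_j(2+R(z))/B$.

Denote the two batches by subscripts $1,2$. Both updates take the form

$$z^+=z-\bar\eta F_1(z)+h\big[\vartheta M_1F_2(z)+(1-\vartheta)M_2F_1(z)\big],$$

with $\vartheta=1$ for SEG and $\vartheta=\frac12$ for SHGD. Given $z$, the mean of $z_j^+-z_j^*$ is $(1+i\bar\eta\lambda_j-hu_j)(z_j-z_j^*)$. This proves (5), with $\mu_jV_{k,j}=\mathbb E\operatorname{Var}(z_j^+\mid z)$.

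*Upper bound.* For fixed $z$, conditioning on batch 2 gives

$$\operatorname{Var}(M_1F_2(z))_j\le u_j\operatorname{Var}F_2(z)_j+\frac{2\mu_j}B\,\mathbb E\|F_2(z)\|_\mu^2 .$$

By (11),

$$\mathbb E\|F_2(z)\|_\mu^2\lesssim\sum_{l\ge1}u_l\mu_l|z_l-z_l^*|^2+\frac{1+R(z)}B .$$

The term $M_2F_1(z)$ has the same law, and $\bar\eta F_1(z)$ is covered by (11). This proves (6).

*Lower bounds.* On a clean game, condition on everything except the label noises of batch 2. They enter $z^+$ only through $h\vartheta M_1F_2(z^*)$, whose conditional mean is zero. Since $\mathbb E|F_2(z^*)_j|^2=2\mu_j/B$ and $\mu_1=1$,

$$\mu_jV_{k,j}\ge\frac{h^2}4\,\mathbb E|(M_1F_2(z^*))_j|^2\ge\frac{h^2}4\Big(\frac{2\mu_ju_j}B+\frac{2\mu_j}{B^2}\Big).$$

This is (7).

For SEG, condition instead on $z'=z-\rho F_2(z)$. This gives $V_{k,j}\ge\eta^2(2+\mathbb ER(z'))/B$. The extra step multiplies the mean error by $1+i\rho\lambda_j$, and it adds variance at least $\rho^2(2+R_k)/B$ to coordinate 1. Thus $\mathbb ER(z')\ge R_k+\rho^2(2+R_k)/B$, which gives the last claim. ∎

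## B GENERAL LOWER BOUNDS

**Proof of Theorem 5.1, part 1.** Take $\lambda_j=\frac12j^{-\theta}$ and write $a_j=(\lambda_j/\mu_j)b_j+a_j^\perp$, with $a^\perp$ independent of $b$. Let

$$J=\lceil n^{1/p}\rceil,\qquad \sigma^2=(2J)^{-2s}/J .$$

Set $x_j^*=\pm\sigma\mu_j^{-1/2}$ for $J<j\le2J$, and let all other coordinates of $z^*$ vanish. With independent standard Gaussians $g,g'$, define

$$c=\sum_j(\lambda_j/\mu_j)b_jx_j^*+g,\qquad c'=g' .$$

Then $\xi=g-\langle a^\perp,x^*\rangle$ is independent of $b$ and has variance at most $2$. So Assumption 3.1 holds for every choice of signs.

Flipping sign $j$ changes only the conditional mean of $c$. The Kullback–Leibler divergence per sample is $2\sigma^2\lambda_j^2/\mu_j^2\le\sigma^2J^{-2\beta}/2$. Over $2n$ samples it is at most $nJ^{-p}\le1$. By Pinsker's inequality, the total variation distance is at most $2^{-1/2}$.

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that, if laws differing in one sign are within total variation $\tau$, then every estimator misses at least $J(1-\tau)/2$ signs in expectation for some sign vector. Each missed sign adds at least $\sigma^2$ to the risk. The risk is therefore $\gtrsim J\sigma^2\asymp n^{-2s/p}$.

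**Part 2.** Each batch is independent of its query and the oracle is affine. The expected answer is thus the exact answer at the expected query.

By induction, coordinate $j$ of the $D$-th expected answer is obtained by applying to $(x_j^*,y_j^*)$ a $2\times2$ matrix polynomial in $\lambda_j$. This polynomial has degree at most $D$, vanishes at $0$, and depends only on the method. When $y^*=0$, the output therefore satisfies

$$\mathbb E\hat x_j-x_j^*=-P(\lambda_j)x_j^*,\qquad P(0)=1,\quad\deg P\le4K .$$

By Jensen's inequality and Lemmas A.1 and A.2, the worst-case risk is at least $\sup_{|t|\le1}|t|^{2s/\theta}P(t/2)^2\gtrsim K^{-2s/\theta}$. ∎

## C LOWER BOUNDS FOR SEG AND SHGD

The next lemma quantifies the cost of accelerating with long steps.

**Lemma C.1 (Stable schedules are uneven).** Let $h_1,\dots,h_K\ge0$ have sum $H\ge1$. Suppose that $P(t):=\prod_k(1-h_kt^2/4)$ satisfies $|P(t)|\le t^{-s/\theta}$ on $(0,1]$. Then

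$$\sum_kh_k^2\ \gtrsim\ \frac{H^2}{K}\cdot\frac{\min\{1+H/K,\ K\}}{\log^2(2+H)} .$$

*Proof.* Put $g_k=h_k/4$ and $\mathcal L=\log(2+H)$. Define

$$\Phi(x):=-\int_0^x\frac{\log|1-y^2|}{y^2}\,dy=\frac{(1+x)\log(1+x)+(1-x)\log|1-x|}{x}.$$

The function $\Phi$ increases on $[0,\sqrt2]$ and then decreases to $0$, so $\Phi\ge0$. Moreover, $\Phi(x)\ge x$ on $[0,1]$, and $x\Phi(x)\lesssim\log(2+x)$.

For $t_0\in(0,1)$, a change of variables gives

$$\sum_k\sqrt{g_k}\,\big[\Phi(t_0\sqrt{g_k})-\Phi(\sqrt{g_k})\big]=\int_{t_0}^1\frac{\log|P(t)|}{t^2}\,dt\le\frac s\theta\,\frac{\log(1/t_0)}{t_0}.$$

The three properties of $\Phi$ then imply

$$\sum_{k:\ g_k\le t_0^{-2}}g_k\ \lesssim\ \frac{K\mathcal L}{t_0}+\frac{\log(1/t_0)}{t_0^2}. \tag{12}$$

Choose $t_0=C\mathcal L\max\{K/H,H^{-1/2}\}$ with $C$ a large constant.

If $t_0\ge1$, then $H\lesssim K\mathcal L$. The Cauchy–Schwarz bound $\sum h_k^2\ge H^2/K$ then suffices.

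If $t_0<1$, then $\log(1/t_0)\le\mathcal L$, and the sum in (12) is at most $H/8$. Since $\sum_kg_k=H/4$, the steps with $g_k>t_0^{-2}$ have total mass at least $H/8$. Hence

$$\sum_kg_k^2\ge\frac H{8t_0^2}\gtrsim\frac{H^2}{\mathcal L^2}\min\Big\{\frac H{K^2},1\Big\}.$$

Combining this with the Cauchy–Schwarz bound proves the claim. ∎

**Proof of the lower bound in Theorem 4.1.** Fix a schedule with worst-case risk $E$. Since $\mathcal E\lesssim1$, we may assume $E\le1$. Define

$$H:=\sum_k\max\{h_k,0\},\qquad P(t):=\prod_{k:\,h_k>0}(1-h_kt^2/4).$$

In (5), steps with $h_k\le0$ have multiplier at least $1$, and $\bar\eta_k$ only increases the multiplier. Lemma A.1 therefore gives

$$E\ge t^{2s/\theta}P(t)^2\qquad\text{for all }t\in(0,1]. \tag{13}$$

If $H<1$, then $t=1$ gives $E\ge9/16$, and we are done. Assume $H\ge1$ and put $J=H^{1/(2\theta)}$.

*Bias.* Taking $t=H^{-1/2}$ in (13) gives $E\ge\frac9{16}J^{-2s}$.

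*Variance.* Take a clean game with $\lambda_j=\frac12j^{-\theta}$. For $J\le j\le2J$, we have $u_j\asymp1/H$ and $u_j\le1/(4H)$. Every product of multipliers in (5) is then at least $(1-Hu_j)^2\ge9/16$. By (7),

$$E\gtrsim J^{1-2\alpha}\Big(\frac1{HB}+\frac1{B^2}\Big)\sum_kh_k^2 .$$

By (13) and $E\le1$, Lemma C.1 applies to the positive parts of the steps. Thus

$$E\gtrsim\frac{J^q}n\Big(1+\frac HB\Big)\frac{\min\{1+H/K,K\}}{\log^2(2+H)}. \tag{14}$$

If $H\le K^2$, the bias bound and (14) give the result.

If $H>K^2$, then (13) and Lemma A.2 give $E\gtrsim K^{-2s/\theta}$. Also, $H^{q/(2\theta)}/\log^2(2+H)$ is increasing up to constants, so (14) remains valid with $H$ replaced by $K^2$. Hence $E\log^2n$ dominates the expression in (8) at $H=K^2$. ∎

**Proof of Proposition 4.3.** If $K\le\log^2n$, apply Theorem 5.1(2). Otherwise, assume that the worst-case risk is at most $1$, and put

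$$T=|\eta|K,\qquad H=\max\{1,|h|K\},\qquad J=H^{1/(2\theta)},\qquad g=\frac{\eta^2}B+\frac{h^2}{B^2}.$$

At $\lambda=1/(4T+4\sqrt H)$, we have $|(1+i\eta\lambda-h\lambda^2)^k-1|\le e^{5/16}-1<\frac12$ for all $k\le K$. By Lemma A.1,

$$\sup_{\text{games}}\mathbb ER(\bar z)\gtrsim(T+\sqrt H)^{-2s/\theta}. \tag{15}$$

It remains to bound $T$ and $H$. We may assume $T+|h|K\ge1$, so that $g\ge1/(4n^2)$.

Take the clean game with $\lambda_j=\frac12j^{-\theta}$ and $x_1^*=1$. By Lemma 3.3, the noise of the last step alone contributes at least $K^{-2}g(2+R_{K-1})$ to the risk of $\bar z$. Hence $2+R_{K-1}\le4n^4$. This has two consequences.

First, $R_{K-1}\ge(1-h/4)^{2(K-1)}$. Therefore $|h|\lesssim1$ and $H\lesssim K$.

Second, the coordinates $J\le j\le2J$ retain a constant fraction of their noise, as in the previous proof. For a constant $c>0$,

$$2+R_k\ge1+cgJ^{1-2\alpha}\sum_{k'<k}(2+R_{k'}).$$

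It follows that $(1+cgJ^{1-2\alpha})^{K-1}\le4n^4$, and so $gKJ^{1-2\alpha}\lesssim\log n$.

Now $gK=T^2/n+(hK)^2/(nB)$ and $B=n/K\lesssim n/H$. We obtain

$$J^{4\theta+q}\lesssim n^2\log n,\qquad T^2\lesssim nJ^{2\theta-q}\log n .$$

Both $T$ and $\sqrt H$ are thus at most $n^{\theta\varsigma+o(1)}$, and (15) concludes the proof. ∎

## D THE MATCHING SCHEDULE

We prove the upper bound in Theorem 4.1 for the recursion (5)–(6) with $\bar\eta_k=0$, which covers SHGD. For SEG, take $\eta_k=\eta$ and $\rho_k=h_k/\eta$, and let $\eta\downarrow0$. At each step the additional terms sum to $O(\eta^2)(1+R_k)$, uniformly over games. The infimum in Definition 3.2 therefore obeys the same bound.

### D.1 A Rank-One Majorant

For $\varepsilon\in(0,1]$, to be chosen later, define

$$w(u):=\frac1{B\sqrt\varepsilon}+\sqrt\varepsilon\,u,\qquad\text{so that}\qquad \frac{u+u'}B+\frac1{B^2}\le w(u)w(u').$$

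Let $w_j=w(u_j)$, $\phi_0=0$, and $\phi_j=C_0\mu_j^2w_j$ for $j\ge1$. Let $\nu$ be the measure with mass $\phi_jw_j$ at $u_j$. By (5)–(6), a step of size $h$ maps the vector $(r_j)_{j\ge0}$ to at most its image under the nonnegative matrix

$$\operatorname{diag}\big((1-hu_j)^2\big)+h^2\phi w^\top .$$

For a finite sequence of steps $S$, put $P_S(u):=\prod_{h\in S}(1-hu)$. The product of the corresponding matrices has entries

$$P_S(u_j)^2\mathbf 1_{j=l}+\phi_j\,\Gamma_S(u_j,u_l)\,w_l$$

for a nonnegative kernel $\Gamma_S$. For a single step, $\Gamma=h^2$.

Suppose that $S$ is a concatenation of pieces. When we expand the product, each piece contributes either its diagonal part or its kernel part. In the second case we call the piece *selected*. Thus $\Gamma_S(u,u')$ is the sum, over all selections of $t\ge1$ pieces, of

$$\int P_t(u)^2\,\Gamma_t(u,v_{t-1})\,P_{t-1}(v_{t-1})^2\cdots P_1(v_1)^2\,\Gamma_1(v_1,u')\,P_0(u')^2\ d\nu(v_1)\cdots d\nu(v_{t-1}). \tag{16}$$

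Here $\Gamma_1,\dots,\Gamma_t$ are the kernels of the selected pieces. The polynomials $P_0,\dots,P_t$ belong to the gaps before, between, and after them.

### D.2 Long-Step Blocks

**Lemma D.1.** For every $\delta\in(0,1)$, there are constants $Q\ge4$ and $c>0$, and sequences of positive steps $S_\ell$, $\ell\in\mathbb Z$, with the following properties. For $u,u'\in[0,1]$, write

$$\chi_\ell(u):=\frac1{1+Q^\ell u},\qquad G_\ell(u,u'):=Q^{2\ell}\chi_\ell(u)^2\chi_\ell(u')^2 .$$

1. $S_\ell$ has at most $\max\{1,Q^{\ell(1/2+\delta)}\}$ steps.
2. $|P_{S_\ell}|\le\chi_\ell$.
3. If $\ell\le0$, or if $\int Q^{2\ell}\chi_\ell^2\,d\nu\le cQ^{-2\delta\ell}$, then $\Gamma_{S_\ell}\lesssim\max\{1,Q^{\delta\ell}\}\,G_\ell$.

*Proof.* For $\ell\le0$, let $S_\ell$ be the single step $Q^\ell$. All three properties hold, with $\Gamma_{S_\ell}\le16G_\ell$.

**Construction.** Let $d$ be a large odd integer and $Q=d^2/10$. With $v=\sin^2\varphi$, the Fejér polynomial factors as

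$$\Big(\frac{\sin d\varphi}{d\sin\varphi}\Big)^2=\prod_{t=1}^{d-1}(1-c_tv),\qquad c_t=\frac1{\sin^2(\pi t/d)}\le\frac{d^2}4\le3Q .$$

For $v\le1/c_1$, it is at most $1-c_1v\le1-Qv$. For $1/c_1\le v\le1$, it is at most $1/(d^2v)$, and $d^2v\ge4$. In both cases it is at most $1/(1+Qv)$.

Let $\kappa=\lceil\log_2(3Q)\rceil+2$, so that

$$(1+3Qv)(1+v)^{-(\kappa-1)}\le1\qquad\text{for }v\ge1. \tag{17}$$

For $\ell\ge0$, let $S_\ell^\kappa$ denote $\kappa$ consecutive copies of $S_\ell$, and define

$$S_{\ell+1}:=\big(S_\ell^\kappa,\ c_1Q^\ell,\ S_\ell^\kappa,\ c_2Q^\ell,\ \dots,\ c_{d-1}Q^\ell,\ S_\ell^\kappa\big).$$

Its pieces are $d\kappa$ *copies* and $d-1$ *long steps*. Choose $d$ so large that $d(\kappa+1)\le Q^{1/2+\delta}$ and $Q^\delta\ge4$. Property 1 follows by induction, and $d\kappa\le Q^2$.

**Property 2.** We argue by induction, with $v=Q^\ell u$. If $v\le1$, the long steps contribute at most $1/(1+Qv)=\chi_{\ell+1}(u)$, and each copy contributes at most $1$.

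If $v\ge1$, pair each long step with $\kappa-1$ copies and apply (17). At least $\kappa$ copies remain, and they contribute at most $(1+v)^{-\kappa}\le1/(1+Qv)$.

**Property 3.** Write $\psi_\ell=\Gamma_{S_\ell}/G_\ell$, $\bar\psi_\ell=\sup\psi_\ell$, and $\epsilon_\ell=\int Q^{2\ell}\chi_\ell^2\,d\nu$. We claim that if $\epsilon_\ell(1+\bar\psi_\ell)^2\le1$, then

$$\psi_{\ell+1}(u,u')\le A_\ell(u,u')\,\psi_\ell(u,u')+C_Q, \tag{18}$$

where $A_\ell\le C_Q$ always and, for each fixed $(u,u')$, $A_\ell\le4$ for all but six values of $\ell$. Here $C_Q$ denotes constants that depend only on $Q$. We split the terms (16) into two groups, and use $G_\ell\le Q^2G_{\ell+1}$.

*Terms that select one long step, or at least two pieces.* A selected long step has kernel at most $9Q^2Q^{2\ell}$. A selected copy has kernel at most $\bar\psi_\ell Q^{2\ell}$, times a factor $\chi_\ell^2$ in each argument. Assign each of these two factors to the adjacent gap.

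A gap, together with any selected copies adjacent to it, is a run of pieces that begins and ends with a copy. It therefore contains more copies than long steps. Before squaring, a copy contributes at most $\chi_\ell$ and a long step at most $3Q/\chi_\ell$. So each gap contributes at most $C_Q\chi_\ell^2$.

A term that selects one long step is thus at most $C_QG_\ell$. A term that selects $t\ge2$ pieces is at most

$$C_Q(1+\bar\psi_\ell)^t\epsilon_\ell^{t-1}G_\ell\le C_QG_\ell .$$

The number of terms depends only on $Q$. This gives the additive constant in (18).

*Terms that select one copy.* These give the first term of (18), with

$$A_\ell=\frac{G_\ell}{G_{\ell+1}}\sum_{\text{copies}}P_{\rm after}(u)^2P_{\rm before}(u')^2 .$$

A prefix or suffix with $t$ copies contains at most $t/\kappa$ long steps. Hence $A_\ell\le C_Q$.

Call $u$ *low* if $Q^\ell u\le1/(3Q)$, and *high* if $Q^\ell u\ge Q$. Each $u$ is neither low nor high for at most three values of $\ell$.

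- For low $u$, every prefix and suffix has modulus at most $1$, and $\chi_\ell/\chi_{\ell+1}\le4/3$.
- For high $u$, by (17), every nonempty prefix and suffix has modulus at most $\chi_\ell\le1/Q$. Also $\chi_\ell/\chi_{\ell+1}\le Q$.

Consequently,

$$A_\ell\le\begin{cases}d\kappa\,Q^{-2}(4/3)^4&\text{if both arguments are low},\\ (1+d\kappa Q^{-2})(4/3)^2&\text{if one is low and one is high},\\ (2Q^{-2}+d\kappa Q^{-4})\,Q^2&\text{if both are high}.\end{cases}$$

Each bound is at most $4$, which proves the claim.

Iterating (18) from $\psi_0\le16$ gives $\bar\psi_e\le C4^e\le CQ^{\delta e}$, as long as the smallness condition holds at all levels below $e$. Since $\epsilon_e$ is nondecreasing in $e$, the hypothesis of Property 3 with $c$ small guarantees this condition inductively for all $e<\ell$. ∎

### D.3 Proof of the Upper Bound in Theorem 4.1

It suffices to prove the bound $n^{O(\delta)}\mathcal E$ for small $\delta$ and large $n$. The zero schedule has risk at most $1$, so it handles every case in which $\mathcal E\ge n^{-O(\delta)}$.

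**The schedule.** Let $H_*$ attain the minimum in (8). Put $K_0=Kn^{-3\delta}$ and $H_0=H_*n^{-6\delta}\le K_0^2$. If $H_0<Q$, use the zero schedule. Otherwise, with $m=\lceil s/\theta\rceil$, let

$$N=m\big\lceil\min\{K_0,K_0^2/H_0\}\big\rceil,\qquad L=\lfloor\log_Q(H_0/N)\rfloor,\qquad H=NQ^L,\qquad J=H^{1/(2\theta)} .$$

Then $H\ge1$ and $H\asymp H_0$. For $\ell=L,L-1,\dots,-\lceil\log_QN\rceil$, in this order, run $N$ copies of $S_\ell$.

There are $O(\log n)$ levels. We have $Q^L\le n^2$ and $NQ^{L/2}=\sqrt{NH}\lesssim K_0$. The number of steps is therefore $\lesssim K_0(n^{2\delta}+\log n)$, which is less than $K$ for large $n$. Pad the schedule with zeros.

Define

$$\mathcal V:=\frac{J^q}{BN}\Big(1+\frac HB\Big).$$

Since $1/N\le(1+H_0/K_0)/K_0$, we have $J^{-2s}+\mathcal V\lesssim n^{O(\delta)}\mathcal E$. We may therefore assume $\mathcal V\le n^{-10\delta}$. Finally, choose $\varepsilon=n^{-5\delta}\min\{1,H/B\}$.

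**The noise feedback is small.** Let

$$\Theta(u):=\min\Big\{\frac1{u^2},\ \frac{H^2}{N(1+Hu)}\Big\}.$$

Use $w(u)^2\le2\varepsilon u^2+2/(B^2\varepsilon)$, with the first bound on $\Theta$ for the first term and the second bound for the second term. By (10),

$$\int\Theta\,d\nu\lesssim\varepsilon+\frac{HJ^q}{NB^2\varepsilon}\lesssim n^{-5\delta}+n^{5\delta}\mathcal V\lesssim n^{-5\delta}. \tag{19}$$

For $\ell\le L$, we have $Q^{2\ell}\chi_\ell^2\le\min\{Q^{2L},Q^L/u,u^{-2}\}\lesssim\Theta$ and $Q^{2\delta\ell}\le n^{4\delta}$. Thus Lemma D.1 gives $\Gamma_{S_\ell}\lesssim n^{2\delta}G_\ell$ for every block in the schedule.

**Three filter estimates.** Number the blocks $t=1,\dots,D$, where $D\lesssim N\log n$. If block $t$ has level $\ell_t$, write $\tau_t=Q^{\ell_t}\le H/N$. Let $\Pi_{t,t'}:=\prod_{e=t}^{t'}\chi_{\ell_e}^2$. We claim that, for every $t$,

$$\tau_t^2\,\Pi_{t,D}\lesssim\frac1{N^2(u+1/H)^2},\qquad \tau_t^2\sum_{t'>t}\Pi_{t,t'}\lesssim\Theta\log n,\qquad \sum_{t'}\Pi_{1,t'}\lesssim\frac{N\log n}{1+Hu}. \tag{20}$$

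*First estimate.* If the blocks from $t$ to $t'$ include the whole level $\ell_t-1$, Bernoulli's inequality gives

$$\tau_t^2\Pi_{t,t'}\le\frac{\tau_t^2}{(1+N\tau_tu/Q)^2}\lesssim\frac1{N^2(u+1/H)^2}\le\frac\Theta N. \tag{21}$$

This proves the estimate unless $t$ is in the last level. There it follows from $\tau_t\le1/N$ and $u+1/H\le2$.

*Second estimate.* The blocks $t'$ in levels $\ell_t$ and $\ell_t-1$ contribute at most

$$\tau_t^2\sum_{e=1}^{2N}(1+\tau_tu/Q)^{-2e}\lesssim\min\{N\tau_t^2,\ \tau_t/u,\ u^{-2}\}\lesssim\Theta .$$

Each later block is covered by (21).

*Third estimate.* The top level contributes at most $\min\{N,N/(Hu)\}$. Each later block contributes at most $1/(1+Hu)$.

**Summing the noise.** Let $r^{(t)}$ be the risk vector before block $t$. Put

$$X_t=\sum_{j\ge0}w_j\chi_{\ell_t}(u_j)^2r_j^{(t)},\qquad Z=\sum_tX_t .$$

Lemma D.1 gives

$$r_j^{(t+1)}\le\chi_{\ell_t}(u_j)^2\big(r_j^{(t)}+Cn^{2\delta}\tau_t^2\phi_jX_t\big). \tag{22}$$

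Unroll (22), insert it into $X_t$, and sum over $t$. We use the last two estimates in (20), the bound $\sum_{j\ge0}r_j^{(1)}\le2$, and the inequality $w(u)\le w(1/H)(1+Hu)$. This yields

$$Z\lesssim N\,w(1/H)\log n+Z\,n^{2\delta}\log n\int\Theta\,d\nu .$$

By (19), the coefficient of $Z$ on the right tends to zero. Hence $Z\lesssim Nw(1/H)\log n$.

Unroll (22) once more, now up to the end of the schedule. The first estimate in (20) gives

$$R_K\lesssim\sum_{j\ge1}\Pi_{1,D}(u_j)\,r_j^{(1)}+\frac{n^{2\delta}Z}{N^2}\sum_{j\ge1}\frac{\mu_j^2w_j}{(u_j+1/H)^2}.$$

Since $N\ge m\ge s/\theta$,

$$\Pi_{1,D}(u_j)\le(1+Hu_j/N)^{-2N}\le(1+Hu_j/m)^{-2m}\lesssim(j/J)^{2s}.$$

By Assumption 3.1(4), the first sum is $\lesssim J^{-2s}$.

By (10), the second sum is $\lesssim w(1/H)HJ^q$. Also $Hw(1/H)^2\lesssim n^{5\delta}(1+H/B)/B$. Altogether,

$$R_K\lesssim J^{-2s}+n^{7\delta}\,\mathcal V\log n\lesssim n^{O(\delta)}\mathcal E .\qquad∎$$

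## E GUARANTEES FOR MULTI-TIMESCALE SGDA

We prove the general form of Theorem 5.2. By (11), it contains Assumption 3.1, with $M_j=-i\lambda_j$. If $T<1$ or $n$ is bounded, the claim follows from $R(0)\le1$. Otherwise $K\ge n^{3\delta}$, so for large $n$ we have $N\ge2$, $NB\asymp n$, and $\eta\lesssim n^{-2\delta}$.

Define

$$W(\zeta):=\sum_{\ell=0}^{\lceil\log_2N\rceil}\frac{2^{-\delta\ell}}{1-(1-2^{-\ell})\zeta},\qquad\Omega:=\frac1{\eta W}.$$

**Lemma E.1 (Sector estimate).** Let $|\zeta|\le1-1/N$, $\operatorname{Re}M\ge0$ and $|M|\le1$. If $\eta$ is below a constant depending only on $\delta$, then

$$|\Omega(\zeta)|\asymp|1-\zeta|^{1-\delta}/\eta,\qquad|\Omega(\zeta)+M\zeta|\gtrsim|\Omega(\zeta)|+|M| .$$

*Proof.* Put $\varrho=|1-\zeta|\in[1/N,2]$. For $\omega=2^{-\ell}$, the denominator of the corresponding term of $W$ is $\omega+(1-\omega)(1-\zeta)$. Its real part is at least $\omega$, and its modulus lies between $(\omega+\varrho)/3$ and $\omega+\varrho$.

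Summing two geometric series gives $|W|\lesssim\varrho^{\delta-1}$. All terms have positive real part, and a term with $\omega\in[\varrho/2,\varrho]$ gives $\operatorname{Re}W\gtrsim\varrho^{\delta-1}$. Hence $\operatorname{Re}\Omega\gtrsim|\Omega|\asymp\varrho^{1-\delta}/\eta$.

It follows that $|\Omega+M|\ge\operatorname{Re}\Omega\gtrsim|\Omega|$. Since $|M|\le|\Omega+M|+|\Omega|$, we also get $|\Omega+M|\gtrsim|\Omega|+|M|$. Finally, replacing $M$ by $M\zeta$ changes the left side by at most $\varrho\lesssim\eta|\Omega|$. ∎

**Proof of Theorem 5.2.** Consider one stage and one coordinate, and drop the index $j$. Let $e_k=z_k-z^*$ and $\Delta_k=F_{\gamma_k}(z_k)-F(z_k)$. Taking generating functions in (9) gives the identity of formal power series

$$\sum_ke_k\zeta^k=\mathsf b(\zeta)\,e_0-\mathsf g(\zeta)\sum_k\Delta_k\zeta^k,\qquad\mathsf b:=\frac{\Omega}{(1-\zeta)(\Omega+M\zeta)},\quad\mathsf g:=\frac\zeta{\Omega+M\zeta}.$$

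The error of the stage output is the coefficient of $\zeta^N$ in the same expression, with $\mathsf b,\mathsf g$ replaced by

$$\bar{\mathsf b}=\frac{\mathsf b}{(N+1)(1-\zeta)},\qquad\bar{\mathsf g}=\frac{\mathsf g}{(N+1)(1-\zeta)} .$$

**Coefficient bounds.** By Lemma E.1, these four functions are analytic on $|\zeta|\le1-1/N$. Parametrize the boundary by $\zeta=(1-1/N)e^{it/N}$ with $|t|\le\pi N$. There,

$$|1-\zeta|\asymp\frac{1+|t|}N,\qquad|\Omega|\asymp\frac{(1+|t|)^{1-\delta}}T,\qquad|\zeta|^{-N}\le4 .$$

Denote Taylor coefficients by subscripts. For $k\le N$, Cauchy's formula gives

$$|\mathsf b_k|\lesssim\int\frac{dt}{1+|t|}\lesssim\log N,\qquad|\bar{\mathsf b}_N|\lesssim\int\min\Big\{1,\frac{(1+|t|)^{1-\delta}}{T|M|}\Big\}\frac{dt}{(1+|t|)^2}\lesssim\frac1{1+T|M|}.$$

Parseval's identity, together with $(1+|t|)^{1-\delta}\gtrsim N^{-\delta}(1+|t|)$, gives

$$\sum_{k\le N}|\mathsf g_k|^2\lesssim\frac{T^2}N\int\frac{dt}{\big((1+|t|)^{1-\delta}+T|M|\big)^2}\lesssim\frac{N^{2\delta}T^2}{N(1+T|M|)},$$

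$$\sum_{k\le N}|\bar{\mathsf g}_k|^2\lesssim\frac{T^2}{N(1+T|M|)^2}\int\frac{dt}{(1+|t|)^2}\lesssim\frac{T^2}{N(1+T|M|)^2}.$$

**The iterates stay bounded.** The $\Delta_k$ are martingale differences, so they are orthogonal to each other and to $e_0$. Let $R_0$ be the expected risk at the start of the stage. Let $R^\star$ be the largest expected risk within the stage, which is finite by the noise assumption. Summing over coordinates,

$$R^\star\lesssim R_0\log^2n+\tau(1+R^\star),\qquad\tau:=\frac{n^{2\delta}T^2}n\sum_j\frac{\mu_j^2}{1+T|M_j|}.$$

With $J:=T^{1/\theta}$,

$$T^2\sum_j\frac{\mu_j^2}{1+T|M_j|}\lesssim T\sum_{j\le J}j^{\beta-\alpha}+T^2J^{1-2\alpha}\lesssim(T+J^q)\log(2J).$$

Our choice of $T$ ensures $T/n\le n^{-3\delta}$ and $J^q/n\le n^{-2s/p}\le n^{-3\delta}$. Thus $\tau\lesssim n^{-\delta}\log n$. For large $n$, we conclude that $1+R^\star\lesssim(1+R_0)\log^2n$.

**The output.** Let $r_j$ and $r_j^+$ be the expected risk in coordinate $j$ before and after the stage. The bounds on $\bar{\mathsf b}$ and $\bar{\mathsf g}$ give

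$$r_j^+\lesssim\frac{r_j}{(1+T|M_j|)^2}+(1+R_0)\,\frac{\log^2n}{n}\cdot\frac{\mu_j^2T^2}{(1+T|M_j|)^2}.$$

As in (10), the last fraction sums over $j$ to $O(J^q)$. Since $J^q\log^2n/n\lesssim1$, the risk $R_0$ stays bounded over the $m$ stages. After the last stage,

$$\mathbb ER(\hat z)\lesssim\sum_j\frac{\mu_j|z_j^*|^2}{(1+T|M_j|)^{2m}}+\frac{J^q\log^2n}n\lesssim J^{-2s}+n^{-2s/p}\log^2n,$$

where we used $m\theta\ge s$ and Assumption 3.1(4). Finally,

$$J^{-2s}=T^{-2s/\theta}\le n^{-2s/p}+n^{6s\delta/\theta}K^{-2s/\theta},$$

which proves the theorem. ∎
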